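\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{{\cal R}}
\newcommand{\F}{{\cal F}}
\newcommand{\Hc}{{\cal H}}
\newcommand{\Cc}{{\cal C}}
\newcommand{\M}{{\cal M}}
\newcommand{\Nb}{{\mathbb{N}}}
\newcommand{\Qb}{{\mathbb{Q}}}
\newcommand{\Rb}{{\mathbb{R}}}
\newcommand{\qed}{\hfill\hbox{\rule{6pt}{6pt}}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\begin{document}
\title{The Levin--Kautz theorem and blind randomness for approximable likelihood ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
By the Levin--Kautz theorem, a noncomputable sequence that is Martin-L\"of (ML) random for a computable probability is Turing equivalent to one that is ML-random for the uniform probability.
We determine what remains of this theorem for a probability \(Q\) when \(g(Q/P)\) is computable only up to an additive constant.
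Here \(P\) is some positive computable probability, and \(g\) is a fixed strictly increasing function that is computable on the integers, as in Takahashi's martingale theorem for blind randomness.
There are three cases.
(i) If \(g(at)-g(t)\to\infty\) for every \(a>1\), the theorem holds for all noncomputable blind random sequences.
(ii) If the lower limit of this difference is \(0\) for every \(a>1\), there is an atomless \(Q\) for which almost no sequence computes an ML-random sequence.
(iii) For all other \(g\), including \(\log(1+t)\), almost every noncomputable sequence computes an ML-random sequence. However, there is an atomless \(Q\) for which almost no sequence is Turing equivalent to one, and some noncomputable blind random sequence computes none.
\end{abstract}

\section{Introduction}
The theorem of Levin \cite{ZL} and Kautz \cite{kautz} converts a noncomputable random sample of any computable probability into fair coin tosses, from which the sample can be recovered.
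We ask how precisely the probability has to be known for this to be possible.
Precision is measured by the effective approximability of likelihood ratios, which Takahashi \cite{T1} introduced for the study of blind randomness.

We follow the notation of \cite{T1}.
The sets of finite and infinite binary sequences are \(S\) and \(\Omega\), the empty word is \(\lambda\), and \(\sqsubseteq\) is the prefix relation.
The cylinder of \(x\in S\) is \(\Delta(x)\). We put \(\tilde A:=\cup_{x\in A}\Delta(x)\) for \(A\subseteq S\), and \(\F_n\) is the algebra generated by the cylinders of length \(n\).
For a probability \(Q\) on \(\Omega\) we abbreviate \(Q(\Delta(x))\) to \(Q(x)\), and call \(Q\) positive if all these values are positive.
The uniform probability is \(\mu\).
An \emph{order function} is a computable, nondecreasing and unbounded \(h:\Nb\to\{1,2,\ldots\}\), where \(0\in\Nb\).

A \emph{blind test} w.r.t.~\(Q\) is a uniformly r.e.~sequence \(V_n\subseteq S\) with \(Q(\tilde V_n)<2^{-n}\). It covers \(\cap_n\tilde V_n\).
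The sequences covered by no blind test form the set \(\Hc^Q\) of blind random sequences \cite{BGHRS,KH}, and \(Q(\Hc^Q)=1\).
The same set results if tests must be nested, if each \(V_n\) must be prefix-free, or if \(2^{-n}\) is replaced with another positive computable sequence decreasing to \(0\).
For computable \(P\), \(\Hc^P\) is the set \(\R^P\) of ML-random sequences w.r.t.~\(P\), which is a countable union of \(\Pi^0_1\) (effectively closed) classes.
When no probability is mentioned, ML-random means a member of \(\R:=\R^\mu\).

A \emph{functional} is a computable map \(\Phi:S\to S\) that preserves \(\sqsubseteq\).
If the images of the prefixes of \(x^\infty\) converge to an infinite sequence, that sequence is \(\Phi(x^\infty)\). Otherwise \(\Phi(x^\infty)\) is undefined.
A functional defined on all of \(\Omega\) is \emph{total}.
Let \(\Cc\) be the set of computable sequences, and put
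\[
\R_{\equiv}:=\{x^\infty\mid \exists z^\infty\in\R\ \ x^\infty\equiv_T z^\infty\},\qquad
\R_{\geq}:=\{x^\infty\mid \exists z^\infty\in\R\ \ x^\infty\geq_T z^\infty\}.
\]
These sets are Borel. For background, see \cite{DH}.

\begin{theorem}[Levin \cite{ZL}, Kautz \cite{kautz}]\label{LK}
If \(P\) is a computable probability then \(\R^P\subseteq\Cc\cup\R_\equiv\).
\end{theorem}

By a \emph{scale} we mean a strictly increasing \(g:[0,\infty)\to\Rb\) such that \(g(0),g(1),\ldots\) is a computable sequence of reals.
The likelihood ratio \(Q/P\) is \emph{\(g\)-approximable} if there are a computable \(f:S\to\Qb\) and \(c\in\Nb\) such that
\begin{equation}\label{approx}
\forall x\in S\quad f(x)\leq g\Bigl(\frac{Q(x)}{P(x)}\Bigr)\leq f(x)+c.
\end{equation}
A ratio with this property for some scale is called strongly-effectively-approximable in \cite{T1}.
There it is shown to be bounded along every member of \(\Hc^P\), and this is used to classify the blind random sequences of two probabilities.
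The choice of scale plays no role in those results.

A positive probability \(Q\) is \emph{log-approximative} \cite{T2} if there are a computable \(q:S\to\Qb\) and a rational \(c\) such that
\begin{equation}\label{logapprox}
\forall x\in S\quad Q(x)\leq q(x)\leq cQ(x).
\end{equation}
The Levin--Schnorr theorem extends to these probabilities. Below, \(Km\) is monotone complexity.

\begin{theorem}[Takahashi \cite{T2}]\label{LS}
If \(Q\) is log-approximative then
\[
x^\infty\in\Hc^Q\Leftrightarrow\sup_{x\sqsubset x^\infty}\bigl(-\log Q(x)-Km(x)\bigr)<\infty.
\]
In particular \(\Hc^Q\) is a countable union of \(\Pi^0_1\) classes.
\end{theorem}

The noncomputable example in \cite[Theorem~2.4]{T1}, to which \cite{T2} also refers, stays within a constant factor of the uniform probability, and so it has no new random sequences.
To see whether approximability can give anything new, we study Theorem~\ref{LK} for the class
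\[
\M_g:=\{Q\mid Q/P\text{ is \(g\)-approximable for some positive computable }P\}.
\]
This class contains every computable \(Q\), as we see by taking \(P=(Q+\mu)/2\).

Several obstacles to extracting randomness are known.
Santha and Vazirani \cite{SV} showed that no fixed function yields an almost fair bit from every source whose conditional probabilities lie in a given interval around \(1/2\).
V'yugin constructed probabilistic algorithms whose output is, with probability close to one, outside \(\Cc\cup\R_\geq\); see \cite[Theorem~1.1]{HP}.
Greenberg and Miller \cite{GM} found a sequence of effective dimension one outside \(\R_\geq\).
In contrast, we show that (\ref{logapprox}) suffices for extraction from almost every noncomputable sequence, however large \(c\) is (Theorem~\ref{extract}).
Two examples show that this is sharp.
The extraction cannot in general be made reversible or total, even when \(c\) can be taken arbitrarily close to \(1\) (Theorem~\ref{exA}).
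Also, \(c\) cannot be replaced with any order function of \(|x|\) (Theorem~\ref{exB}).

\section{Results}
For a scale \(g\) and \(a>1\), let
\[
\omega_g(a):=\liminf_{t\to\infty}\bigl(g(at)-g(t)\bigr)\in[0,\infty].
\]
We call \(g\) \emph{fine} if \(\omega_g(a)=\infty\) for all \(a>1\), \emph{coarse} if \(\omega_g(a)=0\) for all \(a>1\), and \emph{critical} otherwise.
For example, if \(\alpha>0\) is rational then \((\log(1+t))^\alpha\) is fine for \(\alpha>1\), critical for \(\alpha=1\), and coarse for \(\alpha<1\).

\begin{theorem}\label{main}
Let \(g\) be a scale.\\
(a) If \(g\) is fine then \(\Hc^Q\subseteq\Cc\cup\R_\equiv\) for every \(Q\in\M_g\).\\
(b) If \(g\) is critical then \(Q(\Cc\cup\R_\geq)=1\) for every \(Q\in\M_g\), but there is an atomless \(Q\in\M_g\) such that
\[
Q(\Cc\cup\R_\equiv)=0\quad\text{and}\quad\Hc^Q\not\subseteq\Cc\cup\R_\geq.
\]
(c) If \(g\) is coarse then there is an atomless \(Q\in\M_g\) such that \(Q(\Cc\cup\R_\geq)=0\).
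\end{theorem}

Thus the Levin--Kautz theorem extends to \(\M_g\) if and only if \(g\) is fine, whether we ask for it on all blind random sequences or only almost everywhere.
Extraction from almost every noncomputable sequence is possible throughout \(\M_g\) if and only if \(g\) is not coarse.
We first prove the results that do not involve a scale, and derive Theorem~\ref{main} from them in Section~\ref{sec-scale}.

\subsection{Extraction of random sequences}
Let \(Q\) satisfy (\ref{logapprox}).
If we split a set into two halves according to \(q\), and then split each half, we may lose a constant fraction of the mass at every step.
We avoid this by measuring a set by its cheapest cover. The factor \(c\) is then lost only once.

For \(A\subseteq\Omega\), let
\[
u(A):=\inf\Bigl\{\sum_{x\in W}q(x)\Bigm| W\subseteq S,\ A\subseteq\tilde W\Bigr\},
\]
and define \(u_s(A)\) in the same way using only strings of length at most \(s\).
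Both are monotone and subadditive.
For clopen \(A\), the rational \(u_s(A)\) is computable from \(A\) and \(s\), and it decreases to \(u(A)\) by compactness.
From (\ref{logapprox}) and the outer regularity of \(Q\),
\begin{equation}\label{ubound}
\begin{split}
&Q(A)\leq u(A)\leq cQ(A)\quad\text{for Borel }A,\\
&Q(A)\leq u_s(A)\leq cQ(A)\quad\text{for }A\in\F_s.
\end{split}
\end{equation}
Suppose that \(A_s\in\F_s\) increase to \(A\). For \(t\leq s\) we have
\[
u(A)-cQ(A\setminus A_s)\leq u(A_s)\leq u_s(A_s)\leq u_s(A_t)+cQ(A\setminus A_t).
\]
Letting first \(s\) and then \(t\) tend to infinity gives
\begin{equation}\label{ucont}
\lim_s u(A_s)=\lim_s u_s(A_s)=u(A).
\end{equation}
We write \(\Hc^{Q,\emptyset'}\) for blind randomness defined by tests that are r.e.~relative to the halting problem.

\begin{theorem}\label{extract}
Let \(Q\) be log-approximative, with \(c\) as in (\ref{logapprox}).\\
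(a) \(Q(\Cc\cup\R_\geq)=1\).\\
(b) If \(Q\) is atomless then a single functional \(\Phi\) satisfies \(Q(\Phi^{-1}(\R))\geq 1/c\), and \(\Hc^{Q,\emptyset'}\subseteq\R_\geq\).
\end{theorem}
Proof)
(a) Let \(A\) be the set of atoms of \(Q\).
For rational \(\delta>0\), the strings all of whose prefixes satisfy \(q>\delta\) form a computable tree with at most \(c/\delta\) nodes on each level.
It has finitely many paths, so they are computable. Hence \(A\subseteq\Cc\).

Fix \(w\in S\), and put \(b_z:=q(w)2^{-|z|}\) for \(z\in S\).
We enumerate open sets \(U_z\), writing \(U_z^s\in\F_s\) for the part present at the beginning of stage \(s\).
We start at stage \(|w|\), with \(U_\lambda:=\Delta(w)\) and all other sets empty.
At stage \(s\) we examine one triple \((z,i,x)\in S\times\{0,1\}\times S\) with \(|x|\leq s\), so that every triple is examined infinitely often.
If
\begin{equation}\label{rule}
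\Delta(x)\subseteq U^s_z\quad\text{and}\quad u_s(U^s_{zi}\cup\Delta(x))<b_{zi},
\end{equation}
we add \(\Delta(x)\setminus U^s_{z(1-i)}\) to \(U_{zi}\).
Then \(U_{z0}\) and \(U_{z1}\) are disjoint subsets of \(U_z\), and (\ref{ucont}) gives
\begin{equation}\label{capacity}
Q(U_z)\leq u(U_z)\leq b_z.
\end{equation}

Let \(N_z:=U_z\setminus(U_{z0}\cup U_{z1})\). We claim that
\begin{equation}\label{key}
u(U_z)\leq u(U_{z0})+u(U_{z1})+cQ(N_z\cap A).
\end{equation}
If \(N_z\subseteq A\), this follows from subadditivity and (\ref{ubound}).
Otherwise take \(x^\infty\in N_z\setminus A\), and suppose that \(u(U_{zi})<b_{zi}\) for some \(i\).
Since \(q\) tends to \(0\) along \(x^\infty\), some prefix \(x\) satisfies \(\Delta(x)\subseteq U_z\) and \(u(U_{zi})+q(x)<b_{zi}\).
By compactness and (\ref{ucont}), condition (\ref{rule}) holds for all large \(s\).
So \(x^\infty\) enters \(U_{zi}\), which contradicts \(x^\infty\in N_z\).
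Therefore \(u(U_{z0})+u(U_{z1})=b_z\geq u(U_z)\), and (\ref{key}) holds again.

Let \(E_n:=\cup_{|z|=n}U_z\) and \(E^w:=\cap_nE_n\).
The sets \(N_z\) with \(|z|<n\) partition \(\Delta(w)\setminus E_n\). Repeated use of (\ref{key}) gives
\[
Q(w)\leq u(U_\lambda)\leq\sum_{|z|=n}u(U_z)+c\sum_{|z|<n}Q(N_z\cap A)\leq cQ\bigl((E_n\cup A)\cap\Delta(w)\bigr).
\]
Hence
\begin{equation}\label{mass}
Q\bigl((E^w\cup A)\cap\Delta(w)\bigr)\geq Q(w)/c.
\end{equation}

Each \(x^\infty\in E^w\) determines a unique \(z^\infty\) such that \(x^\infty\in U_z\) for all \(z\sqsubset z^\infty\), and a functional \(\Phi_w\) computes \(z^\infty\) from \(x^\infty\).
Suppose that a test w.r.t.~\(\mu\) with prefix-free sets \(V_n\) covers \(z^\infty\).
Then the uniformly effectively open sets \(\cup_{z\in V_n}U_z\) contain \(x^\infty\), and by (\ref{capacity}) they have \(Q\)-measure at most \(q(w)2^{-n}\).
Thus \(\Phi_w(E^w\cap\Hc^Q)\subseteq\R\).
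By (\ref{mass}), the set \(\Cc\cup\R_\geq\) has conditional probability at least \(1/c\) in every cylinder.
L\'evy's zero-one law now gives (a).

(b) Here \(A=\emptyset\), and \(\Phi_\lambda\) proves the first statement.
For the second, let \(F\) be a \(\Pi^0_1\) class, written as the intersection of a computable decreasing sequence \(F_s\in\F_s\).
Given a rational \(\eta>0\), the oracle \(\emptyset'\) finds an \(s\) such that \(u_t(F_s\setminus F_t)\leq\eta\) for all \(t\geq s\).
By (\ref{ubound}), such an \(s\) exists and satisfies \(Q(F_s\setminus F)\leq\eta\).

Apply this to \(F=\Delta(w)\setminus E_n\) with \(\eta=2^{-n-2}q(w)/c^2\), take the union over \(n\), and intersect with \(\Delta(w)\).
We obtain a set \(O_w\), effectively open relative to \(\emptyset'\) uniformly in \(w\), such that
\[
\Delta(w)\setminus E^w\subseteq O_w\subseteq\Delta(w)\quad\text{and}\quad Q(O_w)\leq\Bigl(1-\frac1{2c}\Bigr)Q(w).
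\]
We iterate these covers in the manner of Ku\v{c}era \cite{kucera}.
Let \(V_0:=\{\lambda\}\), and obtain \(V_{n+1}\) by replacing each \(w\in V_n\) with a prefix-free set that generates \(O_w\).
Then \(Q(\tilde V_n)\leq(1-\frac1{2c})^n\).
So every member of \(\Hc^{Q,\emptyset'}\) lies in some \(\tilde V_n\setminus\tilde V_{n+1}\), and hence in some \(E^w\cap\Hc^Q\).
\qed

\medskip
If the relative error becomes arbitrarily small along a sequence, the extraction can be made reversible.
We use the interval coding behind Theorem~\ref{LK}, leaving a summable amount of space unused.

\begin{lemma}\label{coding}
Let \(Q\) be a probability, and let \(q^-,q^+:S\to\Qb\) be computable with \(0\leq q^-\leq Q\leq q^+\).
Let \(x^\infty\in\Hc^Q\setminus\Cc\). Suppose that for every \(j\), infinitely many \(x\sqsubset x^\infty\) satisfy
\begin{equation}\label{tight}
0<q^+(x)\leq(1+2^{-j})q^-(x).
\end{equation}
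Then \(x^\infty\in\R_\equiv\).
\end{lemma}
Proof)
We may assume \(q^-(\lambda)=q^+(\lambda)=1\).
Let \(W_0:=\{\lambda\}\).
The children of \(w\in W_j\) are the minimal proper extensions of \(w\) that satisfy (\ref{tight}) with \(j+1\) in place of \(j\), and \(W_{j+1}\) is the set of all these children.
The sets \(W_j\) are prefix-free, disjoint and uniformly computable. Each contains a prefix \(x^{(j)}\) of \(x^\infty\).

Put \(\gamma_j:=\prod_{i<j}(1+2^{-i})^{-1}>1/5\).
We assign to \(x\in W_j\) a half-open rational interval \(I_x\) of length \(\gamma_jq^-(x)\).
Let \(I_\lambda:=[0,1)\), and place the intervals of the children of \(w\in W_j\) side by side in \(I_w\), in order of enumeration.
They fit, since their total length is at most \(\gamma_{j+1}Q(w)\leq\gamma_jq^-(w)\).
Incomparable strings receive disjoint intervals, and \(|I_x|\geq\gamma_{j+1}q^+(x)\geq Q(x)/5\) for \(x\in W_j\).

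Any real in the interior of every \(I_{x^{(j)}}\) computes \(x^\infty\).
Since \(x^\infty\notin\Cc\), no rational has this property.
Hence the closures of these intervals shrink to a single point \(r\), which is computable from \(x^\infty\).
Suppose that \(r\) belongs to uniformly effectively open sets \(O_n\subseteq\Rb\) of length less than \(2^{-n}\).
The sets \(V_n:=\{x\in\cup_jW_j\mid\overline{I_x}\subseteq O_n\}\) are uniformly r.e., cover \(x^\infty\), and satisfy \(Q(\tilde V_n)\leq5\cdot2^{-n}\). This is impossible.
So the binary expansion of \(r\) is ML-random.
In particular \(r\) is irrational, lies in the interior of every \(I_{x^{(j)}}\), and computes \(x^\infty\).
\qed

\subsection{Example with bounded error}
The following example shows that Theorem~\ref{extract} cannot be strengthened to Turing equivalence, to total functionals, or to all noncomputable blind random sequences.

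\begin{theorem}\label{exA}
For every order function \(h\) there is an atomless probability \(Q\) such that
\begin{equation}\label{slow}
\forall x\in S\quad\frac1{h(|x|)}\leq\frac{Q(x)}{\mu(x)}\leq h(|x|),
\end{equation}
and the following hold.\\
(a) For every rational \(c>1\), some computable \(q\) satisfies (\ref{logapprox}).\\
(b) \(Q(\Cc\cup\R_\equiv)=0\).\\
(c) \(\Hc^Q\cap\R^P=\emptyset\) for every computable \(P\), and \(\Phi(\Hc^Q)\cap\R=\emptyset\) for every total functional \(\Phi\).\\
(d) \(\Hc^Q\not\subseteq\Cc\cup\R_\geq\).
\end{theorem}

In (a), \(q\) cannot be found effectively from \(c\), since \(Q\) is not computable.

We derive (b)--(d) from one property of \(Q\).
A \emph{simple function} is a map \(\chi:\Omega\to\{-1,0,1\}\) that depends on finitely many bits and is given by its finite table.
It may be viewed as a coin that is tossed only on the event \(\chi\ne0\).
The property says that a computable sequence of such coins can be asymptotically fair in every cylinder only if the probability of a toss tends to \(0\).

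\begin{lemma}\label{schur}
For every order function \(h\) there is an atomless \(Q\) that satisfies (\ref{slow}) and Theorem~\ref{exA}~(a), and such that for every computable sequence \(\{\chi_j\}\) of simple functions,
\begin{equation}\label{star}
\Bigl(\forall w\in S\ \ \lim_j\int_{\Delta(w)}\chi_j\,dQ=0\Bigr)\ \Rightarrow\ \lim_j\int|\chi_j|\,dQ=0.
\end{equation}
\end{lemma}
Proof)
We may assume \(h(n)\leq n+1\), so that (\ref{slow}) excludes atoms.
The basic step biases a given function by a small change of the source, an idea that goes back to \cite{SV}.
We arrange these steps in a finite injury construction.

Choose a computable strictly increasing \(\kappa:\Nb\to\Nb\) with \(h(\kappa(t))\geq2^{t+1}\).
Let \(\{\chi^e_j\}_j\) be the \(e\)-th partial computable sequence of simple functions.
For each \(i=\langle e,d\rangle\in\Nb\), put \(\epsilon_i:=2^{-i-4}\). Then
\begin{equation}\label{products}
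\prod_i(1-2\epsilon_i)\geq\frac12\quad\text{and}\quad\prod_i(1+2\epsilon_i)\leq2.
\end{equation}
The requirements \((i,n)\), \(n\in\Nb\), form the \(i\)-th \emph{family}.
Order all requirements computably in type \(\omega\), with \((i,n)\) before \((i,n+1)\).
At each stage a requirement has a \emph{base} \(k\in\Nb\) and is either satisfied or unsatisfied.
Initially all are unsatisfied with base \(\kappa(0)\), and \(Q_0:=\mu\).
Each \(Q_s\) will have a positive, rational, \(\F_s\)-measurable density w.r.t.~\(\mu\).

At stage \(s\), consider the first \(s\) requirements.
A requirement \((i,n)\) with \(i=\langle e,d\rangle\) and base \(k\) is \emph{ready} if
\begin{enumerate}
\item it is unsatisfied and all \((i,n')\) with \(n'<n\) are satisfied, and
\item for some \(j\) with \(n\leq j\leq s\), the function \(\chi:=\chi^e_j\) is computed within \(s\) steps, is \(\F_s\)-measurable, and satisfies
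\[
v:=\int\bar\chi^2\,dQ_s>2^{-d},\quad\text{where }\bar\chi:=\chi-E_{Q_s}(\chi\mid\F_k).
\]
\end{enumerate}
If none is ready, let \(Q_{s+1}:=Q_s\).
Otherwise the first ready requirement \emph{acts}, using the least such \(j\).
It sets
\[
dQ_{s+1}:=(1\pm\epsilon_i\bar\chi)\,dQ_s,
\]
with the plus sign exactly when \(\int\chi\,dQ_s\geq0\), and becomes satisfied.
All later requirements are \emph{reset}, that is, they become unsatisfied with base \(\kappa(s+1)\).

The action leaves the measure on \(\F_k\) unchanged, and multiplies the measure of any cylinder by a factor in \([1-2\epsilon_i,1+2\epsilon_i]\).
Since \(\int\chi\bar\chi\,dQ_s=v\), we also have
\begin{equation}\label{bias}
\Bigl|\int\chi\,dQ_{s+1}\Bigr|>\epsilon_i2^{-d}.
\end{equation}
By induction along the order, each requirement is reset and acts only finitely often.
A family, however, may act infinitely often.

Just after family \(i\) acts at stage \(s\), each of its members is satisfied or has base \(\kappa(s+1)\).
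A satisfied requirement must be reset before it acts again. Therefore
\begin{equation}\label{later}
\text{all further actions of family \(i\) have base at least }\kappa(s+1)>s.
\end{equation}
So from stage \(|x|\) on, each family changes the value at \(x\) at most once.
By (\ref{products}), \(Q(x):=\lim_sQ_s(x)\) exists and defines a positive probability.

To prove (\ref{slow}), let \(m\) be the number of \(t\) with \(\kappa(t)<|x|\).
Only actions with bases \(\kappa(0),\ldots,\kappa(m-1)\) change the value at \(x\).
The base \(\kappa(t)\) is not used before stage \(t\), so by (\ref{later}) each family uses it at most once.
Hence \(2^{-m}\leq Q(x)/\mu(x)\leq2^m\), and \(2^m\leq h(|x|)\) by the choice of \(\kappa\).

To prove (a), take a rational \(\beta>1\) with \(\beta^2\leq c\), and take \(I\) such that
\[
\prod_{i\geq I}(1-2\epsilon_i)\geq\beta^{-1}\quad\text{and}\quad\prod_{i\geq I}(1+2\epsilon_i)\leq\beta.
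\]
Let \(J\) be the finite set of families \(i<I\) that act infinitely often, and let \(s_0\) be a stage after which the other families \(i<I\) never act.
Given \(x\), search for \(t>\max(s_0,|x|)\) such that every family in \(J\) has acted at a stage in \([|x|,t)\).
From stage \(t\) on, only families \(i\geq I\) change the value at \(x\), each at most once.
Thus the computable function \(q(x):=\beta Q_t(x)\) satisfies (\ref{logapprox}).

Finally, suppose that \(\chi_j=\chi^e_j\) satisfies the hypothesis of (\ref{star}) and that \(\limsup_j\int|\chi_j|\,dQ>2^{-d}\). Put \(i=\langle e,d\rangle\).
We show that every \((i,n)\) is satisfied from some stage on.
Otherwise take the least \(n\) for which this fails, and let \(k\) be its final base.
We have
\[
\int\bigl(\chi_j-E_Q(\chi_j\mid\F_k)\bigr)^2dQ=\int|\chi_j|\,dQ-\sum_{|w|=k}\frac1{Q(w)}\Bigl(\int_{\Delta(w)}\chi_j\,dQ\Bigr)^2,
\]
and this exceeds \(2^{-d}\) for some \(j\geq n\).
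For this \(j\) the expression depends continuously on finitely many values of \(Q\), so the inequality also holds for \(Q_s\) when \(s\) is large.
Then \((i,n)\) is ready at all large stages. This is impossible, since it and the earlier requirements act only finitely often.

Now let \(s\) be the stage of the last action of \((i,n)\), and let \(j\geq n\) be the index used.
Only later requirements act afterwards, and their bases exceed \(s\).
Thus \(Q=Q_{s+1}\) on \(\F_s\), and (\ref{bias}) gives \(|\int\chi_j\,dQ|>\epsilon_i2^{-d}\).
Since \(n\) is arbitrary, this contradicts the hypothesis of (\ref{star}) for \(w=\lambda\).
\qed

\medskip
For a functional \(\Phi\) and a clopen set \(D\), let \(\Phi^*(D)\) be the union of the cylinders \(\Delta(x)\) with \(\Delta(\Phi(x))\subseteq D\).
It is effectively open uniformly in \(D\), and it agrees with \(\Phi^{-1}(D)\) on the domain of \(\Phi\).
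Part (b) of the next lemma adapts a standard argument about Levin's semimeasures; cf.~\cite{HP}.

\begin{lemma}\label{basic}
Let \(Q\) be log-approximative.\\
(a) A \(\Pi^0_1\) class of \(Q\)-measure zero is disjoint from \(\Hc^Q\).\\
(b) For every functional \(\Phi\), the measure \(B\mapsto Q(\Phi^{-1}(B\cap\R))\) is absolutely continuous w.r.t.~\(\mu\).
\end{lemma}
Proof)
(a) Write the class as the intersection of a computable decreasing sequence \(F_s\in\F_s\).
By (\ref{ubound}), for each \(n\) we can find an \(s\) with \(u_s(F_s)<2^{-n}\). These sets \(F_s\) form a blind test.

(b) Let \(m(z)\) be the sum of \(q(x)\) over the minimal \(x\) with \(z\sqsubseteq\Phi(x)\).
It is lower semicomputable, and
\[
Q(\Phi^*(\Delta(z)))\leq m(z)\leq cQ(\Phi^*(\Delta(z))).
\]
The sets \(V_n:=\{z\mid m(z)>2^n\mu(z)\}\) are uniformly r.e.
Summing over the minimal elements of \(V_n\) gives \(\mu(\tilde V_n)\leq c2^{-n}\), so \(\R\subseteq\cup_n(\Omega\setminus\tilde V_n)\).
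The measure \(B\mapsto Q(\Phi^{-1}(B\setminus\tilde V_n))\) is at most \(2^n\mu\) on cylinders, and hence on Borel sets. This proves (b).
\qed

\medskip
\noindent Proof of Theorem~\ref{exA})
Take \(Q\) from Lemma~\ref{schur}, and fix \(q\) and \(c\) as in (\ref{logapprox}).
Let \(\psi_l(z^\infty):=(-1)^{z_{l+1}}\), where \(z^\infty=z_1z_2\cdots\).
If a finite measure \(\nu\) has density \(p\) w.r.t.~\(\mu\), the martingale convergence theorem gives
\begin{equation}\label{RL}
\sup_{B\in\F_l}\Bigl|\int_B\psi_l\,d\nu\Bigr|\leq\int|p-E_\mu(p\mid\F_l)|\,d\mu\to0\quad(l\to\infty).
\end{equation}

(b) We have \(Q(\Cc)=0\) since \(Q\) is atomless.
It remains to show that for all functionals \(\Phi,\Gamma\) and every \(\Pi^0_1\) class \(C\subseteq\R\), the set
\[
G:=\{x^\infty\mid\Phi(x^\infty)\in C,\ \Gamma(\Phi(x^\infty))=x^\infty\}
\]
is \(Q\)-null. Suppose that \(Q(G)>\delta\) for a rational \(\delta>0\).

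Since \(G\) is \(\Pi^0_2\), it is the intersection of decreasing, uniformly effectively open sets \(G_k\).
The set
\[
Z:=\Phi(G)=\{z^\infty\in C\mid\Phi(\Gamma(z^\infty))=z^\infty\}
\]
is Borel. By Lemma~\ref{basic}~(b), the measures
\begin{equation}\label{nu}
\nu_w(B):=Q(\Delta(w)\cap G\cap\Phi^{-1}(B)),\quad w\in S,
\end{equation}
are absolutely continuous w.r.t.~\(\mu\).
Call a triple \((l,B,D)\) \emph{\(k\)-good} if
\begin{enumerate}
\item \(l\geq k\), \(B\in\F_l\), and \(D\) is a clopen subset of
\[
O:=G_k\cap\bigcup\{\Phi^*(\Delta(z))\mid|z|=l+1,\ \Delta(z)\subseteq B\},
\]
\item \(\mu(B\setminus\Gamma^*(D))<2^{-k}\), and
\item \(u_t(D)>\delta\) for some \(t\) with \(D\in\F_t\).
\end{enumerate}
By compactness, these conditions are r.e.~uniformly in \(k\).

We show that a \(k\)-good triple exists.
Since \(\nu_\lambda(Z)=Q(G)>\delta\), approximating \(Z\) in the measure \(\mu+\nu_\lambda\) gives a clopen \(B\) with \(\mu(B\setminus Z)<2^{-k}\) and \(\nu_\lambda(B)>\delta\).
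Take \(l\geq k\) with \(B\in\F_l\), and let clopen sets \(D_j\) increase to \(O\).
We have \(O\supseteq G\cap\Phi^{-1}(B)\), so \(Q(D_j)>\delta\) for large \(j\).
Moreover \(\Gamma\) maps \(B\cap Z\) into \(G\cap\Phi^{-1}(B)\), so the increasing sets \(\Gamma^*(D_j)\) cover \(B\cap Z\).
Hence \((l,B,D_j)\) is \(k\)-good for large \(j\).

For each \(k\), search for a \(k\)-good triple \((l,B,D)\).
Let \(\chi_k\) be \(0\) outside \(D\), and \((-1)^b\) on \(D\), where \(b\) is the \((l+1)\)-th output bit of \(\Phi\).
This is a computable sequence of simple functions, and
\begin{equation}\label{large}
\int|\chi_k|\,dQ=Q(D)>\delta/c.
\end{equation}
Let \(x^\infty\in G\) and \(z^\infty=\Phi(x^\infty)\).
If \(x^\infty\in D\) then \(z^\infty\in B\). If \(z^\infty\in\Gamma^*(D)\) then \(x^\infty=\Gamma(z^\infty)\in D\).
Thus \(\chi_k(x^\infty)=1_B(z^\infty)\psi_l(z^\infty)\) unless \(z^\infty\in B\setminus\Gamma^*(D)\).
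For each \(w\) it follows that
\[
\Bigl|\int_{\Delta(w)}\chi_k\,dQ\Bigr|\leq Q(G_k\setminus G)+\nu_w(B\setminus\Gamma^*(D))+\Bigl|\int_B\psi_l\,d\nu_w\Bigr|.
\]
As \(k\to\infty\), the first term tends to \(0\) because \(G_k\) decreases to \(G\), the second by absolute continuity, and the third by (\ref{RL}).
Together with (\ref{large}), this contradicts (\ref{star}).

(c) Let \(P\) be computable. By (b) and Theorem~\ref{LK}, \(\R^P\) is a union of \(Q\)-null \(\Pi^0_1\) classes.
Lemma~\ref{basic}~(a) gives \(\Hc^Q\cap\R^P=\emptyset\).

Next let \(\Phi\) be total, and let \(C\subseteq\R\) be a \(\Pi^0_1\) class.
Now \(G:=\Phi^{-1}(C)\) is the intersection of a computable decreasing sequence of clopen sets \(G_k\).
The functions \(\chi_k:=1_{G_k}\cdot(\psi_k\circ\Phi)\) form a computable sequence of simple functions.
With \(\nu_w\) defined by (\ref{nu}) for this \(G\), Lemma~\ref{basic}~(b) and (\ref{RL}) give
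\[
\Bigl|\int_{\Delta(w)}\chi_k\,dQ\Bigr|\leq Q(G_k\setminus G)+\Bigl|\int\psi_k\,d\nu_w\Bigr|\to0.
\]
By (\ref{star}), \(Q(G)=\lim_k\int|\chi_k|\,dQ=0\), and Lemma~\ref{basic}~(a) gives \(G\cap\Hc^Q=\emptyset\).
Since \(\R\) is a union of such classes \(C\), we have (c).

(d) We use the hyperimmune-free basis theorem \cite{JS} in the following form (see \cite{DH}).
Every nonempty \(\Pi^0_1\) class has a member \(x^\infty\) such that each sequence computable from \(x^\infty\) is its image under a total functional.
By Theorem~\ref{LS} there is such an \(x^\infty\) in \(\Hc^Q\).
The second part of (c) shows that \(x^\infty\notin\R_\geq\). The first part, applied to point masses, shows that \(x^\infty\notin\Cc\).
\qed

\medskip
By Theorem~\ref{LS} and (\ref{slow}), the prefixes of the sequence in (d) satisfy \(Km(x)\geq|x|-\log h(|x|)-O(1)\).
For comparison, \cite[Theorem~5.11]{GM} and \cite[Theorem~IV.4.10]{J} together give sequences outside \(\R_\geq\) whose prefixes of length \(n\) have prefix complexity at least \(n-\sqrt n\,h(n)-O(1)\).

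\subsection{Example with unbounded error}
If the error factor may grow, however slowly, then Theorem~\ref{extract} fails even with \(\mu\) as the approximation.

\begin{theorem}\label{exB}
For every order function \(h\) there is an atomless probability \(Q\) that satisfies (\ref{slow}) and \(Q(\Cc\cup\R_\geq)=0\).
\end{theorem}
Proof)
Again we may assume \(h(n)\leq n+1\), so that (\ref{slow}) excludes atoms and gives \(Q(\Cc)=0\).
Let \(\Phi_0,\Phi_1,\ldots\) be an effective list of functionals in which every Turing reduction is represented infinitely often.
We construct \(Q\) and uniformly r.e.~sets \(V_i\) such that
\begin{equation}\label{goal}
\mu(\tilde V_i)\leq2^{-i}\quad\text{and}\quad Q(\Phi_i^{-1}(\Omega\setminus\tilde V_i))\leq2^{-i}.
\end{equation}
This suffices. By the Borel--Cantelli lemma, for \(Q\)-almost all \(x^\infty\), every sequence computable from \(x^\infty\) lies in infinitely many \(\tilde V_i\), and so is not ML-random.

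Put
\[
N_i:=2^{i+1}\Bigl(1+\sum_{j<i}N_j\Bigr),\qquad\theta_i:=2^{-i-1}/N_i,
\]
and choose a computable increasing sequence \(k_i\) with \(h(k_i)\geq\prod_{j\leq i}\theta_j^{-N_j}\).
Requirement \(i\) has a base \(k\), initially \(k_i\), and a clopen set \(H_i\), initially empty.
Its output length is the least \(l\) with \((2^k+1)2^{-l}\leq\theta_i\).
As before, \(Q_0:=\mu\), and \(Q_s\) has a positive, rational, \(\F_s\)-measurable density.

At stage \(s\), a requirement \(i\leq s\) with base \(k\leq s\) is ready if \(Q_s(D)>2^{-i}\), where
\[
D:=\bigcup\{\Delta(x)\mid|x|=s,\ |\Phi_i(x)|\geq l\}\setminus H_i.
\]
If none is ready, nothing changes. Otherwise the least ready \(i\) acts as follows.

For \(|w|=k\), let \(D_w:=D\cap\Delta(w)\).
For \(T\subseteq\{0,1\}^l\), let \(D_w(T)\) be the part of \(D_w\) on which the first \(l\) output bits of \(\Phi_i\) form a member of \(T\).
There is a \(T\) such that
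\begin{equation}\label{T}
\mu(\tilde T)\leq2\theta_i\quad\text{and}\quad Q_s(D_w(T))\geq\theta_iQ_s(D_w)\text{ for all }|w|=k.
\end{equation}
To see this, consider the vectors \((t_z)_{|z|=l}\) with entries in \([0,1]\) that satisfy the \(2^k+1\) equations
\[
\sum_zt_z2^{-l}=\theta_i,\qquad\sum_zt_zQ_s(D_w(\{z\}))=\theta_iQ_s(D_w)\quad(|w|=k).
\]
They form a polytope that contains the constant vector \(\theta_i\).
A vertex has at most \(2^k+1\) entries strictly between \(0\) and \(1\), so its support satisfies (\ref{T}).

Find such a \(T\) by exhaustive search and enumerate it into \(V_i\).
Obtain \(Q_{s+1}\) by multiplying the density on each nonempty \(D_w\) by
\[
\frac12+\frac{Q_s(D_w)}{2Q_s(D_w(T))}\,1_{D_w(T)}.
\]
This factor lies in \([\theta_i,\theta_i^{-1}]\), and the measure on \(\F_k\) is unchanged.
Add \(\cup_wD_w(T)\) to \(H_i\). The added set has \(Q_{s+1}\)-measure at least \(Q_s(D)/2>2^{-i-1}\).
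Finally reset every \(j>i\), by emptying \(H_j\) and giving \(j\) the base \(\max(k_j,s+1)\).

Until \(i\) is itself reset, the actions of other requirements do not change the measure of \(H_i\).
So \(i\) acts at most \(2^{i+1}\) times in any period without a reset, and by induction at most \(N_i\) times in all.
Thus \(\mu(\tilde V_i)\leq2\theta_iN_i=2^{-i}\).
Only requirements with \(k_i<|x|\) change the value at \(x\).
Hence \(Q_s(x)\) is eventually constant, and the limit probability \(Q\) satisfies (\ref{slow}) by the choice of \(k_i\).

Fix \(i\), and consider the final values of \(l\) and \(H_i\).
From some stage on \(i\) is never ready, and the sets \(D\) increase with the stage.
Each of them therefore has \(Q_s\)-measure at most \(2^{-i}\) for all large \(s\), and so their union has \(Q\)-measure at most \(2^{-i}\).
This union contains every point outside \(H_i\) at which \(\Phi_i\) is defined.
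On \(H_i\), every defined value of \(\Phi_i\) lies in \(\tilde V_i\). This proves (\ref{goal}).
\qed

\subsection{Classification of scales}\label{sec-scale}
We now transfer the two examples to a given scale. The reference probability \(P\) will depend on the scale.
For \(x=x_1\cdots x_n\), let \(\hat x:=0x_10x_2\cdots0x_n\), and similarly for infinite sequences.
Let \(\hat Q\) be the image of \(Q\) under this injective map.
The map preserves Turing degrees. It sends \(\Hc^Q\) into \(\Hc^{\hat Q}\), since tests can be pulled back.

\begin{lemma}\label{transfer}
Let \(g\) be a scale and \(Q\) a probability.
Suppose that a computable positive \(p:S\to\Qb\) and a computable sequence of rationals \(a_n>1\) satisfy
\[
\forall x\in S\ \ p(x)\leq Q(x)\leq a_{|x|}p(x)\quad\text{and}\quad\sup_n\omega_g(a_n^2)<\infty.
\]
Then \(\hat Q\in\M_g\).
\end{lemma}
Proof)
Take an integer \(L>\sup_n\omega_g(a_n^2)\).
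For each \(n\) there are arbitrarily large \(t\) with \(g(a_n^2t)-g(t)<L\).
If such a \(t\) is large enough, then \(s=\lceil t\rceil\) satisfies \(\lceil a_ns\rceil\leq a_n^2t\).
Hence there are arbitrarily large integers \(s\) with
\[
g(\lceil a_ns\rceil)-g(s)<L,
\]
and we can find them effectively.

We choose such integers \(s_1,s_2,\ldots\) in turn, and set
\[
P(\lambda):=1,\qquad P(\hat x):=p(x)/s_{|x|}\ \ (x\ne\lambda),\qquad P(\hat x0):=P(\hat x00)+P(\hat x01).
\]
Here \(s_{n+1}\) is taken so large that \(P(\hat x0)<P(\hat x)\) for all \(|x|=n\).
The remaining mass \(P(\hat x)-P(\hat x0)\) is spread uniformly over \(\Delta(\hat x1)\).
This defines a positive computable probability.

For \(n\geq1\), the ratio \(\hat Q/P\) lies in \([s_n,a_ns_n]\) at the strings \(\hat x\) with \(|x|=n\) and at the strings \(\hat x0\) with \(|x|=n-1\).
There \(g(\hat Q/P)\) is within \(L\) of \(g(s_n)\).
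The ratio is \(1\) at \(\lambda\) and \(0\) at all other strings.
Hence it is \(g\)-approximable.
\qed

\medskip
\noindent Proof of Theorem~\ref{main})
Suppose first that \(g\) is not coarse, and let \(Q\in\M_g\), with \(P,f,c\) as in (\ref{approx}).
Since \(\omega_g(ab)\geq\omega_g(a)+\omega_g(b)\), the function \(\omega_g\) takes values larger than any given real, and \(g\) is unbounded.

Fix computable rationals \(g_n\) with \(|g_n-g(n)|\leq1\).
Let \(r^+(x)\) be the least \(n\geq1\) with \(g_n>f(x)+c+1\).
Let \(r^-(x)\) be the largest \(n<r^+(x)\) with \(g_n<f(x)-1\), or \(0\) if there is none.
These functions are computable, and
\[
r^-\leq Q/P\leq r^+,\qquad g(r^+-1)\leq f+c+2,\qquad g(r^-+1)\geq f-2.
\]
If \(\omega_g(a)>c+4\), there is a \(t_a\) such that \(g(at)>g(t)+c+4\) for all \(t\geq t_a\).
Taking \(t=\max(r^-(x)+1,t_a)\) gives \(r^+(x)-1<at\).
So for every such \(a\) there is a constant \(L_a\) with
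\begin{equation}\label{sandwich}
\forall x\in S\quad r^-(x)\leq\frac{Q(x)}{P(x)}\leq r^+(x)\leq a\,r^-(x)+L_a.
\end{equation}
Since \(P\) is positive and computable, there are also computable rational bounds
\[
P^-(x)\leq P(x)\leq P^+(x)\leq(1+2^{-|x|})P^-(x).
\]

(a) Let \(g\) be fine and \(x^\infty\in\Hc^Q\setminus\Cc\). Then (\ref{sandwich}) holds for every \(a>1\).

Suppose that \(r^+(x)\leq L\) for some integer \(L\) and all \(x\sqsubset x^\infty\).
If a test w.r.t.~\(P\) with prefix-free sets \(V_n\) covers \(x^\infty\), then so do the sets \(\{x\in V_n\mid r^+(x)\leq L\}\), and they generate open sets of \(Q\)-measure at most \(L2^{-n}\).
Hence \(x^\infty\in\R^P\), and Theorem~\ref{LK} gives \(x^\infty\in\R_\equiv\).

Otherwise \(r^-\) is unbounded along \(x^\infty\), and (\ref{sandwich}) shows that \(r^+/r^-\to1\) as \(r^-\to\infty\).
Lemma~\ref{coding} applies with \(q^-:=r^-P^-\) and \(q^+:=r^+P^+\), and again \(x^\infty\in\R_\equiv\).

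(b) Let \(g\) be critical.
By (\ref{sandwich}) for one value of \(a\), the function \((r^++1)P^+/2\) shows that \((Q+P)/2\) is log-approximative.
By Theorem~\ref{extract}~(a), \(\Cc\cup\R_\geq\) has full measure for this mixture, and hence for \(Q\).

For the counterexample, choose a rational \(a>1\) with \(\omega_g(a^2)<\infty\).
This is possible because \(\omega_g\) is nondecreasing and \(g\) is not fine.
Let \(Q\) be the probability of Theorem~\ref{exA}, and take a computable \(q\) with \(Q\leq q\leq aQ\).
Lemma~\ref{transfer} with \(p=q/a\) and \(a_n=a\) gives \(\hat Q\in\M_g\).
The probability \(\hat Q\) is atomless, and it inherits properties (b) and (d) of Theorem~\ref{exA}.

(c) Let \(g\) be coarse, and let \(Q\) be the probability of Theorem~\ref{exB} for \(h(n)=n+2\).
Lemma~\ref{transfer} with \(p(x)=\mu(x)/h(|x|)\) and \(a_n=h(n)^2\) gives \(\hat Q\in\M_g\).
The probability \(\hat Q\) is atomless, and \(\hat Q(\Cc\cup\R_\geq)=0\).
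\qed

\medskip
For \(g(t)=\log(1+t)\) no transfer is needed: the probability of Theorem~\ref{exA} is itself a counterexample for (b), with \(P=\mu\).

\end{document}
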